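# A Short Proof of the Union Graph Theorem for Mixtures of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional independence in a mixture of causal models, each given by a directed acyclic graph (DAG). Saeed, Panigrahi and Uhler showed that, for poset-compatible components, the mixture DAG has the same separation statements as a single ancestral graph on the observed variables, the union graph. This theorem determines what the FCI algorithm learns from mixture data. We give a short, self-contained proof under the same hypotheses. The main step keeps only the two ends of a connecting walk and joins them through the mixing node. We also give a short proof of the Markov property of the mixture DAG, the other ingredient in the guarantee for FCI.

## 1. INTRODUCTION

Data used for causal discovery are often pooled from subpopulations that obey different causal models. When the subpopulation of each sample is unknown, a constraint-based algorithm such as FCI (Spirtes et al., 2000) sees only the conditional independence relations of the mixture. To interpret its output, one needs a graph on the observed variables that encodes these relations.

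Saeed et al. (2020) obtained such a graph in two steps. They first showed that the mixture is Markov with respect to the *mixture DAG*, which contains one copy of each variable per component and a node $y$ for the mixing variable. Their main theorem then states that, under an order condition called *poset compatibility*, the mixture DAG and the *union graph* have the same separation statements.

The difficult direction is to turn a connecting path of the union graph into one of the mixture DAG, because consecutive edges may come from different components. The original proof extends the path one edge at a time and repairs the part already built whenever the component has to change. We avoid this by discarding everything between the first and the last node whose mechanism varies. Our contributions are the following:

- We prove the union graph theorem (Theorem 4.4) from one observation: under poset compatibility, a varying node has the same descendants in every component as in the union graph (Lemma 4.5). The only other tool is the standard description of d-separation by walks, which we also prove.
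- We prove the Markov property (Theorem 3.2), for arbitrary components, by comparing each component with one common reference distribution.

Both statements are due to Saeed et al. (2020), and we keep their theorem numbers.

## 2. PRELIMINARIES & RELATED WORK

### 2.1. Graphs, Walks and Separation

Our graphs are finite and have directed ($\to$) and bidirected ($\leftrightarrow$) edges. We write $\mathrm{an}(W)$ for the set of nodes that have a directed path, possibly of length zero, to a node of $W$.

A *walk* may repeat nodes and edges, while a *path* may not. An interior occurrence of a node on a walk is a *collider* if both incident edges have an arrowhead at it, and a *non-collider* otherwise. Endpoints are neither.

Fix disjoint node sets $A,B,C$. A path is *d-connecting* given $C$ if its non-colliders lie outside $C$ and its colliders lie in $\mathrm{an}(C)$. If no such path joins $A$ to $B$, these sets are *d-separated* given $C$. For mixed graphs this is also called m-separation. We call a walk *open* if its non-colliders lie outside $C$ and its colliders lie in $\mathrm{an}(A\cup B\cup C)$.

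**Lemma 2.1.** *The following are equivalent:*

1. *there is a d-connecting path from $A$ to $B$ given $C$;*
2. *there is an open walk from $A$ to $B$;*
3. *there is an open walk from $A$ to $B$ with all its colliders in $C$.*

Such reformulations are well known; see Shachter (1998), Koster (2002) and Richardson and Spirtes (2002). Appendix A contains a proof.

A graph is *ancestral* if it has no directed cycle and no directed path between the ends of a bidirected edge. It is a *maximal ancestral graph* (MAG) if, in addition, any two non-adjacent nodes are d-separated given some set.

### 2.2. Markov Properties and Structure Discovery

We use two classical results, neither of which enters the proof of Theorem 4.4.

First, if a density with respect to a product of $\sigma$-finite measures factorizes according to a DAG, then d-separation of $A$ and $B$ given $C$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$. This is the *global Markov property* (Lauritzen, 1996).

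Second, if the conditional independence relations supplied to FCI are exactly the d-separations of a MAG, then FCI returns the Markov equivalence class of that MAG (Spirtes et al., 2000; Zhang, 2008).

### 2.3. Earlier Work on Mixtures of DAGs

Spirtes (1994) represented a mixture by a single, possibly cyclic, graph that superimposes the components. Saeed et al. (2020) introduced the graphs studied here, following related constructions of Strobl (2019). Strobl (2023) extended their Markov property to more general mixing variables, using moral graphs. Varıcı et al. (2024a,b) studied pairs of nodes that are inseparable in a mixture although adjacent in no component. Directed paths through varying nodes are central to their analysis, and also appear in Case 2 of our main proof.

The only earlier proof of Theorem 4.4 that we know is in Appendix E of Saeed et al. (2020). It marginalizes $y$ to obtain an auxiliary MAG on all copies of the variables, and then proceeds through seven lemmas. The central one is an induction on path length with four cases, further subcases and an inner recursion. Our proof needs neither the auxiliary MAG nor this induction.

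We retain two ideas from that paper. In the easier direction of Theorem 4.4, we bypass the single visit to $y$ by an edge, as in its Lemmas E.6 and E.7. In Theorem 3.2, we let $y$ act as a two-valued switch, as in the proof of its Lemma 3.3.

## 3. MIXTURE DAG AND MARKOV PROPERTY

### 3.1. The Mixture Model

Let $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$ be DAGs on a set $V$, and let $\mathrm{pa}_j(v)$ be the parents of $v$ in $\mathcal D^{(j)}$. Component $j$ has density

$$p^{(j)}(x)=\prod_{v\in V}p^{(j)}(x_v\mid x_{\mathrm{pa}_j(v)})$$

with respect to a fixed product of $\sigma$-finite measures. A latent index $J$ selects the component, so that $X$ has density $p_\mu=\sum_j \Pr(J=j)\,p^{(j)}$.

A node is *invariant* if its parent set and its factor are the same in all components. As in Section 3.2 of Saeed et al. (2020), a change of parents counts as a change of mechanism. The remaining nodes are *varying*. We denote the set of varying nodes by $S$; in their notation, $S=V\setminus V_{\mathrm{INV}}$.

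**Definition 3.1 (Mixture DAG).** The graph $\mathcal D_\mu$ consists of disjoint copies of $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$, a further node $y$, and edges $y\to s^{(j)}$ for all $s\in S$ and all $j$. Here $v^{(j)}$ is the copy of $v$ in component $j$. For $W\subseteq V$, the set of all copies of nodes of $W$ is written $[W]$.

In $\mathcal D_\mu$, openness of a walk always refers to the triple $[A],[B],[C]$.

### 3.2. Markov Property

**Theorem 3.2 (Markov Property).** *For disjoint $A,B,C\subseteq V$, d-separation of $[A]$ and $[B]$ given $[C]$ in $\mathcal D_\mu$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$ under $p_\mu$.*

*Proof.* The sets $[A]$ and $[B]$ cannot both be d-connected to $y$ given $[C]$: joining the two paths at $y$ would give an open walk, contrary to Lemma 2.1. By symmetry, assume that $[A]$ is d-separated from $[B]\cup\{y\}$ given $[C]$. This separation persists in the subgraph $\widetilde{\mathcal D}^{(j)}$ induced by $y$ and component $j$.

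Choose a strictly positive probability density $q_s$ for each $s\in S$, and define the reference density

$$q(x)=\prod_{s\in S}q_s(x_s)\prod_{v\notin S}p^{(1)}(x_v\mid x_{\mathrm{pa}_1(v)}).$$

Every $p^{(j)}$ has the same factors as $q$ outside $S$. In particular, $p^{(j)}$ vanishes wherever $q$ does.

Fix $j$, and let a fair coin $Y$ decide whether $X$ is drawn from $q$ or from $p^{(j)}$. The law of $(X,Y)$ factorizes according to $\widetilde{\mathcal D}^{(j)}$, so the global Markov property gives $X_A\perp\!\!\!\perp (X_B,Y)\mid X_C$. Hence, for each bounded measurable $f$, there is a function $h_j$ such that

$$\mathbb E[f(X_A)\mid X_B,X_C]=h_j(X_C)\qquad\text{both under } q \text{ and under } p^{(j)}.$$

Since $q$ does not depend on $j$, we have $h_j(X_C)=h_1(X_C)$ almost surely under $q$, and therefore under $p^{(j)}$. Thus, in the mixture, $\mathbb E[f(X_A)\mid X_B,X_C,J]=h_1(X_C)$, which proves the claim. ∎

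## 4. LEARNING FROM MIXTURE DATA

Write $u\le_j v$ if $u$ is an ancestor of $v$ in $\mathcal D^{(j)}$, and $u<_j v$ if also $u\ne v$. The *component MAG* $\mathcal M^{(j)}$ is the graph on $V$ with the following edges:

- **(M1)** the edges of $\mathcal D^{(j)}$;
- **(M2)** $s\leftrightarrow t$, whenever $s,t\in S$ are incomparable under $\le_j$;
- **(M3)** $u\to t$, whenever $s,t\in S$, $s<_j t$ and $u\in\{s\}\cup\mathrm{pa}_j(s)$.

This is the marginal ancestral graph of $\widetilde{\mathcal D}^{(j)}$ with respect to $y$. Rules (M2) and (M3) list the edges that Algorithm 1 of Saeed et al. (2020) adds to those of $\mathcal D^{(j)}$. We use nothing about $\mathcal M^{(j)}$ beyond this list.

**Definition 4.1 (Poset Compatibility).** The component MAGs are *poset compatible* if some partial order $\pi$ on $V$ satisfies, for every $j$:

- **(a)** if $u\neq v$ and $u$ is an ancestor of $v$ in $\mathcal M^{(j)}$, then $u<_\pi v$;
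- **(b)** the ends of each bidirected edge of $\mathcal M^{(j)}$ are incomparable under $\pi$.

**Definition 4.2 (Union Graph).** The graph $\mathcal M_\cup$ on $V$ contains every edge that occurs in some $\mathcal M^{(j)}$.

All edges of types (M2) and (M3) have an arrowhead in $S$, and nodes outside $S$ have the same parents in all components. Therefore:

$$\text{an edge of }\mathcal M_\cup\text{ with no arrowhead in }S\text{ belongs to every }\mathcal D^{(j)}.\tag{1}$$

The next lemma, also due to Saeed et al. (2020), is needed only for the application to FCI. We prove it in Appendix B.

**Lemma 4.3.** *Under poset compatibility, $\mathcal M_\cup$ is a MAG.*

We can now state the main theorem.

**Theorem 4.4 (Union Graph Theorem).** *Assume poset compatibility. For all disjoint $A,B,C\subseteq V$, the following are equivalent:*

- *$A$ and $B$ are d-separated given $C$ in $\mathcal M_\cup$;*
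- *$[A]$ and $[B]$ are d-separated given $[C]$ in $\mathcal D_\mu$.*

The hypothesis enters only through the following observation.

**Lemma 4.5 (Common Descendants).** *Under poset compatibility, if $s\in S$ is an ancestor of $v$ in $\mathcal M_\cup$, then $s\le_j v$ for every $j$.*

*Proof.* Take a directed path from $s$ to $v$ in $\mathcal M_\cup$, and let $t$ be its last node in $S$. Then $t\le_j v$ by (1), and $s\le_\pi t$ by (a). By (M2) and (b), the nodes $s$ and $t$ are comparable under $\le_j$, and (a) excludes $t<_j s$. So $s\le_j t\le_j v$. ∎

*Proof of Theorem 4.4.* By Lemma 2.1, it suffices to show that a d-connection in either graph yields an open walk in the other.

**From $\mathcal M_\cup$ to $\mathcal D_\mu$.** By Lemma 2.1, there is an open walk $w$ from $A$ to $B$ with all its colliders in $C$. If $w$ avoids $S$, then by (1) we can copy it into any component, and we are done.

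Otherwise, let $s$ be the first node of $w$ in $S$. By (1), the part of $w$ strictly before $s$ can be copied into any component. The copy is open because its colliders lie in $[C]$. We extend it to an open walk from $[A]$ to $y$. The predecessor $u$ of $s$, if there is one, is outside $S$ and so meets no bidirected edge. This leaves two cases.

*Case 1: $w$ starts at $s$, or reaches it by $u\leftarrow s$.* Here $s\notin C$. By (1), we can copy $w$ up to and including $s$ into component 1. Append $s^{(1)}\leftarrow y$. This creates no collider, so the walk is open.

*Case 2: $w$ reaches $s$ by $u\to s$.* Since $u\notin S$, rules (M1) and (M3) give an index $j$ and a node $r\in S$ with $u\in\mathrm{pa}_j(r)$ and $r\le_j s$. Copy $w$ up to $u$ into component $j$ and append

$$u^{(j)}\to r^{(j)}\leftarrow y.$$

Only the collider $r^{(j)}$ needs checking. From $s$, the walk $w$ follows directed edges forward until it is at a collider or at its end. Thus $s$ is an ancestor in $\mathcal M_\cup$ of some $v\in C\cup B$. Lemma 4.5 gives $r\le_j s\le_j v$, so the new walk is open.

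The same construction, applied from the other end of $w$, gives an open walk from $[B]$ to $y$. Join the two walks at $y$. Since $y$ is a non-collider outside $[C]$, the result is open.

**From $\mathcal D_\mu$ to $\mathcal M_\cup$.** Take a d-connecting path from $[A]$ to $[B]$ and erase the superscripts. Edges not incident to $y$ become edges of $\mathcal M_\cup$, colliders become ancestors of $C$, and non-colliders lie outside $C$. It remains to replace the single segment $s\leftarrow y\to t$, if there is one.

If $s\leftrightarrow t$ is an edge of $\mathcal M_\cup$, substitute it. Otherwise $s$ and $t$ are comparable under $\le_1$, and possibly equal. By symmetry and Lemma 4.5, we may assume that $s\le_j t$ for all $j$.

- If $s$ is a collider, replace $u\to s\leftarrow y\to t$ by $u\to t$. This edge exists by (M1) when $s=t$ and by (M3) otherwise. The tail at $u$ and the arrowhead at $t$ are preserved.
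- If $s$ is not a collider, then $s\notin C$. When $s\neq t$, replace $s\leftarrow y\to t$ by the edge $s\to t$ from (M3), which preserves the arrowhead at $t$. When $s=t$, replace it by the single node $s$. Either way, $s$ does not become a collider.

In each case we obtain an open walk between $A$ and $B$ in $\mathcal M_\cup$. ∎

**Example 1.** Let $V=\{a,b,s,t\}$ and $S=\{s,t\}$. Let $\mathcal D^{(1)}$ have edges $a\to s\to t$, and let $\mathcal D^{(2)}$ have edges $s\to t\leftarrow b$. Rule (M3) adds $a\to t$, so the path $a\to t\leftarrow b$ is d-connecting given $\{t\}$ in $\mathcal M_\cup$, although neither component has a path between $a$ and $b$. Applying Case 2 at both ends produces

$$a^{(1)}\to s^{(1)}\leftarrow y\to t^{(2)}\leftarrow b^{(2)}.$$

The guarantee for FCI now follows. Call $p_\mu$ *faithful* to $\mathcal D_\mu$ if the converse of the implication in Theorem 3.2 holds for all disjoint $A,B,C$.

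**Corollary 4.6 (Saeed et al., 2020).** *Assume poset compatibility and faithfulness. Given the conditional independence relations of $p_\mu$, FCI returns the Markov equivalence class of $\mathcal M_\cup$.*

*Proof.* By faithfulness and Theorems 3.2 and 4.4, these relations are exactly the d-separations of $\mathcal M_\cup$, which is a MAG by Lemma 4.3. Now apply the result on FCI in Section 2.2. ∎

## 5. DISCUSSION

The proof explains why superimposing the components creates no false connections. A walk in the union graph may change component many times, but it uses only shared edges until it is about to meet a varying node. At that point it can be diverted to $y$, so the later changes are irrelevant. The diversion may create one new collider at each end, and poset compatibility ensures that these colliders keep the descendants they need. It would be interesting to know what replaces this argument when there are several mixing variables, as in Strobl (2023), since the two ends may then lead to different mixing nodes.

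## APPENDIX

### A. Proof of Lemma 2.1

The implication 1 ⇒ 2 is immediate.

**2 ⇒ 3.** Suppose an open walk from $A$ to $B$ has a collider $v\notin C$. Let $P$ be a shortest directed path from $v$ to $A\cup B\cup C$, so that only its last node can lie in $C$.

- If $P$ ends in $C$, insert $P$ followed by its reverse at $v$.
- If $P$ ends in $B$, replace the part of the walk after $v$ by $P$.
- If $P$ ends in $A$, replace the part before $v$ by the reverse of $P$.

The result is an open walk from $A$ to $B$ with fewer collider occurrences outside $C$. Repeat until none remain.

**3 ⇒ 1.** Take a shortest walk from $A$ to $B$ with non-colliders outside $C$ and colliders in $\mathrm{an}(C)$. If a node $v$ occurs twice, delete the part between the two occurrences and merge them. We check that the shorter walk still qualifies, which is a contradiction.

If the merged occurrence is an endpoint, there is nothing to check. If it is a non-collider, then so was one of the original occurrences, and $v\notin C$. If it is a collider, follow the original walk from the first occurrence for as long as its edges are directed forward. This stops at a collider, no later than the second occurrence, so $v\in\mathrm{an}(C)$. ∎

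### B. Proof of Lemma 4.3

By (a), directed edges of $\mathcal M_\cup$ are strictly increasing under $\pi$. Together with (b), this shows that $\mathcal M_\cup$ is ancestral.

Let $a,b$ be non-adjacent, and suppose that a path d-connects them given $C=\mathrm{an}(\{a,b\})\setminus\{a,b\}$. Each interior node is an ancestor of an endpoint or of a collider. It therefore lies in $C$, and so is itself a collider.

Let $u$ and $v$ be the neighbors of $a$ and $b$ on the path, respectively, where possibly $u=v$. Since both are colliders and the graph is ancestral,

$$u\in\mathrm{an}(b)\setminus\mathrm{an}(a),\qquad v\in\mathrm{an}(a)\setminus\mathrm{an}(b).$$

An edge $a\to u$ would make $v$ an ancestor of $b$. Hence $a\leftrightarrow u$, so $a\in S$, and by symmetry $b\in S$. But (M2) and (M3) make any two nodes of $S$ adjacent, a contradiction. ∎
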